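\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\N}{\mathbf N}
\newcommand{\T}{\mathbf T}
\newcommand{\E}{\mathbf E\,}
\newcommand{\nt}[1]{\|#1\|_{\T}}

\begin{document}

\title[Inverse principles]
{Inverse principles in the Littlewood--Offord problem
without Arak's inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a sum $\sum_{k=1}^nX_ka_k$ with real weights $a_k$ and
independent identically distributed $X_k$. G\"otze and Zaitsev showed that
if its concentration function is large, and a parameter measuring the
spread of $X_1$ is bounded below, then most weights are close to a small
progression of low rank. Their proof rests on inequalities of Arak and on
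John-type theorems of Tao and Vu. We give a short self-contained proof of
both of their main theorems, with the stated dependence on the rank. The
progression is obtained from an elementary inequality for determinants,
and no theory of set addition is needed. Under the same assumptions, a
factor exponential in the rank becomes polynomial in the first theorem,
and the cube of a logarithm becomes its first power in the second.
\end{abstract}

\maketitle

\section{Introduction}

This paper gives a direct proof of the two main results of G\"otze and
Zaitsev \cite[Theorems 8 and 16]{GZ}. They are stated below as Theorems
\ref{t1} and~\ref{t2}.

For a distribution $F$ on the real line and $\tau>0$, the concentration
function is
\[
Q(F,\tau)=\sup_{x\in\R}F\big\{[x-\tau/2,\,x+\tau/2]\big\}.
\]
Throughout, $X,X_1,X_2,\ldots$ are independent real random variables with
a common distribution, $a=(a_1,\ldots,a_n)\in\R^n$ is a non-zero vector,
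and $F_a$ is the distribution of $S_a=\sum_{k=1}^nX_ka_k$. The
Littlewood--Offord problem asks for bounds on $Q(F_a,\tau)$. An
\emph{inverse principle} describes the weights for which this quantity is
large.

Such principles were formulated by Tao and Vu \cite{TV09} and brought to an
optimal form, for $Q(F_a,\tau)\ge n^{-C}$ with $C$ fixed, by Nguyen and Vu
\cite{NV}. The proof in \cite{NV} bounds the iterated sumsets of the
weights and then applies a long range version of Freiman's theorem. Tao
\cite{Tao} obtained the discrete case from a structure theorem for
measures of polynomial growth. G\"otze, Eliseeva and Zaitsev
\cite{GEZ,GZ18} observed that the earlier work of Arak yields inverse
principles for fixed $n$, with explicit dependence on the rank. The
theorems of \cite{GZ} are of this kind. Their proofs use a comparison of
$F_a$ with an infinitely divisible law \cite{GZ22}, two structure theorems
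of Arak \cite[Chapter~II, Theorems 3.3 and 4.3]{AZ}, and two theorems of
Tao and Vu on covering by progressions \cite[Theorems 1.6 and 1.9]{TV08}.

We use none of these results. Apart from elementary Fourier integrals and
the existence of a basis in a lattice, we need only the inequalities of
Jensen and Hadamard and Cramer's rule. The plan for Theorem~\ref{t1} is as
follows. We round the weights to a grid, replacing $a$ by an integer
vector $b$. After a few coordinates are removed, $\theta b$ lies in a small
cube modulo the integer lattice for a large set of $\theta$. The points
of the cube obtained in this way span a rational subspace containing~$b$.
Writing $b$ in an integer basis of this subspace gives the progression.
One averaging argument, Lemma~\ref{l5}, bounds both its rank and its size.

Several ingredients are borrowed. The Fourier estimate is Ess\'een's
\cite{Es}, and the choice of a level set follows Hal\'asz \cite{Ha} and
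Nguyen and Vu \cite{NV}. Lemma~\ref{l4} applies to level sets an argument
used for sumsets by Green and Ruzsa \cite{GR} and Sanders
\cite[Proposition~8.1]{Sa1}. Lifting a Bohr set to Euclidean space is an
idea of Ruzsa~\cite{Ru}. The closest relatives of Lemma~\ref{l6} known to
us are in Sanders \cite[Section~11]{Sa2}, where the dimension of such a
lift is bounded through its growth, and in Giri and Kravitz
\cite[Lemma~4.4]{GK}, where a subtorus is enlarged by adjoining short
vectors. Theorem~\ref{t2} is proved with dissociated sets and a Riesz
product, a standard method, cf.\ Chang \cite{Ch} and
\cite[Proposition~2.3]{TV09}. What we add is the choice of the grid in
Lemma~\ref{l3} and the use of Lemma~\ref{l5} in place of a Freiman-type
theorem.

We now fix the notation. We put $\N=\{1,2,\ldots\}$ and
$\N_0=\N\cup\{0\}$. The relation $A\ll B$ means $A\le cB$ with an absolute
constant $c$, and $A\asymp B$ means $A\ll B\ll A$. A subscript indicates a
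parameter on which $c$ may depend. The Euclidean norm and inner product are
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|K|$ is the cardinality
of~$K$. Lebesgue measure on $\R$ and on $\T=\R/\Z$ is denoted by $\mu$, and
$\nt{y}$ is the distance from $y$ to $\Z$. A number is
\emph{$\delta$-close} to a finite set if its distance from the set is at
most $\delta$.

A \emph{convex generalized arithmetic progression} (CGAP) of rank $l$ is a
set
\[
K=\big\{\langle\nu,h\rangle:\nu\in V\cap\Z^l\big\},
\]
where $h\in\R^l$ and $V\subset\R^l$ is closed, convex and symmetric. Its
size is $|V\cap\Z^l|$. A \emph{symmetric generalized arithmetic
progression} (GAP) of rank $l$ is given by generators $g_i\in\R$ and
dimensions $L_i>0$. Its image is
\[
\big\{m_1g_1+\cdots+m_lg_l:\ m_i\in\Z,\ |m_i|\le L_i\big\},
\]
and its size is the cardinality of the image. It is \emph{proper} if all
these sums are distinct. A progression of rank zero is $\{0\}$ and has
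size one. In bounds involving the rank we put $0^0=1$.

To pass from CGAPs to GAPs it suffices to use the classical
Hermite--Korkine--Zolotarev reduction, in the form given for general norms
by Lov\'asz and Scarf \cite{LS}. We include the proof.

\begin{lemma}\label{l1}
Let $V\subset\R^l$ be a symmetric convex body whose integer points span
$\R^l$. There exist a basis $e_1,\ldots,e_l\in lV$ of\/ $\Z^l$ and numbers
$L_i>0$ such that
\[
V\subset\Big\{\sum_{i=1}^ls_ie_i:|s_i|\le L_i\Big\},\qquad
\prod_{i=1}^l\big(2\lfloor L_i\rfloor+1\big)\le15^{l^2}\,|V\cap\Z^l|.
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|_V$ be the norm with unit ball $V$. By induction on $l$ we
find a basis such that
\begin{equation}\label{e1}
\|e_i\|_V\le l,\qquad
\sum_i|s_i|\,\|e_i\|_V\le5^l\,\Big\|\sum_is_ie_i\Big\|_V
\quad\text{for all real }s_i.
\end{equation}
Let $e_1$ be a shortest non-zero integer vector, so that $\|e_1\|_V\le1$.
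This settles the case $l=1$. For $l>1$, apply the induction hypothesis to
the images of $V$ and $\Z^l$ in $\R^l/\R e_1$. We get a basis
$e_2',\ldots,e_l'$ satisfying \eqref{e1} with $l-1$ in place of $l$ and
with the quotient norm $\|\cdot\|'$. Lift $e_i'$ to $e_i\in\Z^l$ with
$\|e_i\|_V\le\|e_i'\|'+\frac12\|e_1\|_V\le l$. Since
$\|e_1\|_V\le\|e_i\|_V$, we also have $\|e_i\|_V\le2\|e_i'\|'$. Hence, for
$x=\sum s_ie_i$,
\[
\Sigma:=\sum_{i\ge2}|s_i|\,\|e_i\|_V\le2\cdot5^{l-1}\|x\|_V,\qquad
|s_1|\,\|e_1\|_V\le\|x\|_V+\Sigma,
\]
and \eqref{e1} follows.

Put $L_i=5^l/\|e_i\|_V$ and $t=l\,5^l$. The required inclusion follows from
\eqref{e1}. The box $|s_i|\le L_i/t$ lies in $V$, so
$\prod(2\lfloor L_i/t\rfloor+1)\le|V\cap\Z^l|$. Finally,
$2\lfloor L_i\rfloor+1\le3t\,(2\lfloor L_i/t\rfloor+1)$ and $3t\le15^l$.
\end{proof}

The distribution of $X$ enters through $\widetilde X=X_1-X_2$ and the
quantities
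\[
p(v)=\mathbf P\big(|\widetilde X|>v\big),\qquad
\lambda_1(v)=\E\big(1+\lfloor v/|\widetilde X|\rfloor\big)^{-1},
\qquad v>0.
\]
The last integrand is zero when $\widetilde X=0$. The theorems of
\cite{GZ} involve $\lambda_1$, but a change of scale allows us to work
with $p$.

\begin{lemma}\label{l2}
If $\lambda=\lambda_1(v)>0$, then $p(\lambda v/2)\ge\lambda/2$.
\end{lemma}

\begin{proof}
We have
$\lambda\le\E\min\{1,|\widetilde X|/v\}\le\lambda/2+p(\lambda v/2)$.
\end{proof}

\section{Inverse principles}

Given $\varkappa,\delta,\tau>0$ with $\delta\le\varkappa$, we write
\[
q=Q(F_a,\tau),\qquad M=\frac{\varkappa}{q\,\delta}\ge1,\qquad
\lambda=\lambda_1(\tau/\varkappa),\qquad p=p(\tau/\varkappa).
\]
Thus $\log M=|\log q|+\log(\varkappa/\delta)$. The hypothesis
$\lambda\gg1$ of \cite{GZ} is written below as $\lambda\ge\lambda_0$, with
a fixed $\lambda_0\in(0,1]$. If $\lambda_0$ is an absolute constant, then
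so are all constants that depend on it.

\begin{theorem}[{\cite[Theorem 8]{GZ}}]\label{t1}
There exist $c_1>0$, depending only on $\lambda_0$, and an absolute
constant $c_2>0$ with the following property. Let
$0<\delta\le\min\{\varkappa,\tau\}$ and $\lambda\ge\lambda_0$, and let
$r\in\N_0$ and $n'\in\N$ satisfy
\begin{equation}\label{e2}
\lambda^{-1}\big(2\,c_1^{r+1}(r+1)^{5r/2}M\big)^{2/(r+1)}<n'\le n.
\end{equation}
Then one can find $m\in\N$ and CGAPs $K^*$, $K^{**}$ of rank at most $r$,
of sizes $\ll m$ and $\ll_r m$ respectively, for which the following hold.
\begin{enumerate}
\item All but at most $2n'$ of the $a_k$ are $\delta$-close to $K^*$.
\item $m\le2\,c_1^{r+1}M/\sqrt{\lambda n'}+1$.
\item $K^*$ lies in the image of a symmetric GAP of rank at most $r$ and
size $\ll(c_2r)^{3r^2/2}m$, whose generators are at most
$2r\|a\|/\sqrt{n'}$ in modulus.
\item $K^*$ lies in the image of a proper symmetric GAP of rank at most
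$r$ and size $\ll(c_2r)^{15r^2/2}m$.
\item All but at most $2n'$ of the $a_k$ are $\delta$-close to $K^{**}$.
\item $K^{**}$ lies in the image of a proper symmetric GAP of rank at most
$r$ and size $\ll(c_2r)^{21r^2/2}m$, whose generators are at most
$2r\|a\|/\sqrt{n'}$ in modulus.
\end{enumerate}
\end{theorem}

The second result allows a logarithmic rank and requires all dimensions to
be equal to one.

\begin{theorem}[{\cite[Theorem 16]{GZ}}]\label{t2}
Let $0<\delta\le\min\{\varkappa,\tau\}$ and $\lambda\ge\lambda_0$. There
exist $r,n'\in\N$ and $g_1,\ldots,g_r\in\R$ such that
\[
r\ll_{\lambda_0}\log M+1,\qquad
n'\ll_{\lambda_0}\lambda^{-1}(\log M+1)^3,
\]
and all but at most $n'$ of the $a_k$ are $\delta$-close to
\begin{equation}\label{e3}
K=\big\{m_1g_1+\cdots+m_rg_r:\ m_i\in\{-1,0,1\}\big\},
\end{equation}
which is the image of a GAP of rank $r$ and size at most $3^r$.
\end{theorem}

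We shall prove the following two statements. The first has a single
progression serving for all six items above. No attempt is made to optimize
the numerical constants.

\begin{theorem}\label{t3}
Let $\tau>0$, $0<\delta\le\varkappa$ and $p>0$. Let $r\in\N_0$ and
$n'\in\N$ satisfy
\begin{equation}\label{e4}
72\,M\omega^{r+1}\le1,\qquad\text{where}\quad
\omega=\frac{108\,(r+1)^{5/2}}{\sqrt{p\,n'}}.
\end{equation}
Then all but at most $2n'$ of the $a_k$ are $\delta$-close to a CGAP $K$ of
some rank $l\le r$ and size $m\le72\,M\omega^l$. Moreover, $K$ lies in the
image of a proper symmetric GAP of rank $l$ and size at most $15^{l^2}m$,
whose generators are at most $2l\|a\|/\sqrt{n'}$ in modulus.
\end{theorem}

\begin{theorem}\label{t4}
Let $\tau>0$, $0<\delta\le\varkappa$ and $p>0$, and put $L=\log_2(72M)$.
Then all but at most $100L/p$ of the $a_k$ are $\delta$-close to a set of
the form \eqref{e3} with $1\le r\le5L$.
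\end{theorem}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
We apply Theorems \ref{t3} and \ref{t4} with $2\varkappa/\lambda$ in place
of~$\varkappa$. By Lemma~\ref{l2}, this replaces $p$ and $M$ by
$p_1\ge\lambda/2$ and $M_1=2M/\lambda\le2M/\lambda_0$. Theorem~\ref{t2}
follows at once, with exponent $1$ in place of $3$.

For Theorem~\ref{t1}, put $D=r+1$ and $c_1=40000/\lambda_0$. Now
$\omega\le153\,D^{5/2}/\sqrt{\lambda n'}$. By \eqref{e2} and the inequality
$D^{5/2}\le3^D$,
\[
72\,M_1\omega^D\le\frac{72}{\lambda_0}\,D^{5/2}
\Big(\frac{153}{c_1}\Big)^D\le1.
\]
So Theorem~\ref{t3} applies, and $\omega\le1$. Take $K^*=K^{**}=K$. If
$l=0$, then $m=1$. Otherwise
\begin{equation}\label{e5}
m\le72\,M_1\omega\le
\frac{144\cdot153}{\lambda_0}\cdot\frac{D^{5/2}M}{\sqrt{\lambda n'}}
\le\frac{2\,c_1^DM}{\sqrt{\lambda n'}}.
\end{equation}
This proves items 1, 2 and 5. Since $15^{l^2}\le(7r)^{3r^2/2}$, the GAP of
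Theorem~\ref{t3} satisfies items 3, 4 and 6 with $c_2=7$.
\end{proof}

Inequality \eqref{e5} shows that the factor $c_1^{r+1}$ in item 2 may be
replaced by an absolute multiple of $(r+1)^{5/2}/\lambda_0$.

\begin{remark}
The constant $c_1$ has to depend on the constant in the hypothesis
$\lambda\gg1$. Let $X=\pm s$ with equal probabilities, $0<s<1/2$, and take
$a_k=2$, $\varkappa=\delta=\tau=1$, $r=0$. Then $\lambda\asymp s$ and, for
large $n$, $q\asymp(s\sqrt n)^{-1}$. The left side of \eqref{e2} is thus of
order $c_1^2sn$. If $c_1$ did not depend on $s$, the value
$n'=\lfloor n/4\rfloor$ would be admissible for small $s$, although no
$a_k$ is $\delta$-close to $\{0\}$.
\end{remark}

\section{The method of maximal determinants}

In this section we prove Theorems \ref{t3} and~\ref{t4}. For $x\in\R^n$
and $t\in\R$, let
\[
\rho_x(t)=\operatorname{dist}(tx,\Z^n)
=\Big(\sum_{k=1}^n\nt{tx_k}^2\Big)^{1/2}.
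\]
This function of $t$ is even, continuous and subadditive. For $b\in\Z^n$
the function $\rho_b$ is defined on $\T$, and we put
\[
\Theta(R)=\{\theta\in\T:\rho_b(\theta)\le R\},\qquad R>0.
\]
These sets have positive measure, and
$\Theta(R)+\Theta(R')\subset\Theta(R+R')$.

The first step replaces the weights by integers. It is the only step in
which the random variables $X_k$ appear.

\begin{lemma}\label{l3}
Let $\tau>0$, $0<\delta\le\varkappa$ and $p>0$. There exist $w>0$,
$b\in\Z^n$ and $u\in\N$ such that
\begin{equation}\label{e6}
|a_k-b_k/w|<\delta,\qquad|b_k/w|\le2|a_k|,\qquad k=1,\ldots,n,
\end{equation}
and
\begin{equation}\label{e7}
\mu\,\Theta\big(\sqrt{u/p}\,\big)\ge\frac{2^u}{72M}.
\end{equation}
\end{lemma}

\begin{proof}
The function
\[
\tau\int_{|t|\le1/\tau}(1-\tau|t|)\,e^{2\pi ity}\,dt
=\Big(\frac{\sin(\pi y/\tau)}{\pi y/\tau}\Big)^2
\]
is non-negative and exceeds $1/3$ for $|y|\le\tau/2$. Putting $y=S_a-x$ and
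taking expectations, we obtain Ess\'een's inequality
\[
q\le3\tau\int_{|t|\le1/\tau}\big|\E e^{2\pi itS_a}\big|\,dt.
\]
Further,
$|\E e^{2\pi isX}|^2=\E\cos2\pi s\widetilde X
\le\exp(-8\,\E\nt{s\widetilde X}^2)$.
Let $Z$ be distributed as $|\widetilde X|$ conditioned on
$|\widetilde X|>\tau/\varkappa$. By independence and Jensen's inequality,
\[
\big|\E e^{2\pi itS_a}\big|\le\exp\big(-4p\,\E\rho_a(tZ)^2\big)
\le\E\exp\big(-4p\,\rho_a(tZ)^2\big).
\]
Hence there is a value $z>\tau/\varkappa$ for which
\[
q\le\frac{3\tau}{z}\int_{|t|\le z/\tau}e^{-4p\,\rho_a(t)^2}\,dt.
\]
Put $A=z\varkappa/(\tau\delta)$, so that $A\ge z/\tau$ and $A>1/\delta$.
With $B_u=\{t\in[-A,A]:4p\,\rho_a(t)^2\le u\}$ we get
\[
\frac A{3M}\le\int_{-A}^Ae^{-4p\,\rho_a(t)^2}\,dt
\le\sum_{u=1}^\infty e^{1-u}\mu B_u.
\]
Since $\sum_{u\ge1}e^{1-u}2^u<8$, some $u$ satisfies
$\mu B_u\ge2^uA/(24M)$.

Let $t_0\in(0,A]$ be the largest element of the compact symmetric set
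$B_u$. Choose an integer multiple $w$ of $t_0$ in $(2A,3A]$, and let $b_k$
be an integer nearest to $wa_k$. Then
$|a_k-b_k/w|\le\min\{1/(2w),|a_k|\}$, which gives \eqref{e6}. The grid
$w^{-1}\Z^n$ contains $t_0^{-1}\Z^n$, so $\|a-b/w\|\le\rho_a(t_0)/t_0$.
Consequently, for every $t\in B_u$,
\[
\rho_b(t/w)\le\rho_a(t)+|t|\,\|a-b/w\|
\le\rho_a(t)+\rho_a(t_0)\le\sqrt{u/p}.
\]
The set $B_u/w$ lies in $(-1/2,1/2)$ and has measure at least $2^u/(72M)$.
This proves \eqref{e7}.
\end{proof}

For each $\theta\in\Theta(R)$ only a few of the numbers $\nt{\theta b_k}$
can be large. If the level sets grow polynomially, the exceptional indices
can be chosen independently of $\theta$.

\begin{lemma}\label{l4}
Let $b\in\Z^n$, $D\in\N$ and $R>0$. Suppose that
$\mu\Theta(jR)\le j^D\mu\Theta(R)$ for all $j\in\N$. Then
\[
\sum_{k=1}^n\max_{\theta\in\Theta(R)}\nt{\theta b_k}^2\le144\,D^3R^2.
\]
\end{lemma}

\begin{proof}
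Let $s=\lceil\sqrt D\,\rceil$. Since $sD+1\le s^3+1\le4^s$, we have
$\mu\Theta((sD+1)R)\le4^{sD}\mu\Theta(R)$. So for some $1\le j\le sD$ the
set $\Omega=\Theta((j+1)R)$ satisfies $\mu\Omega\le4\,\mu\Theta(jR)$.

Fix $\theta\in\Theta(R)$ and average the inequality
\[
\nt{\theta b_k}^2\le2\nt{tb_k}^2+2\nt{(t+\theta)b_k}^2
\]
over $t\in\Theta(jR)$. Both $t$ and $t+\theta$ belong to $\Omega$, whence
\[
\nt{\theta b_k}^2\le\frac{16}{\mu\Omega}\int_\Omega\nt{tb_k}^2\,dt.
\]
The right side does not depend on $\theta$. Its sum over $k$ is at most
$16(j+1)^2R^2$, and $j+1\le3D^{3/2}$.
\end{proof}

The next lemma is the key to the proof.

\begin{lemma}\label{l5}
Let $h\in\Z^j$, and let $Y\subset\R h+\Z^j$ be a compact set which spans
$\R^j$. Then there exist $y_1,\ldots,y_j\in Y$ such that
\[
\mu\{\theta\in\T:\theta h\in Y+\Z^j\}\le3^j\,|\det(y_1,\ldots,y_j)|.
\]
\end{lemma}

\begin{proof}
Choose $y_1,\ldots,y_j\in Y$ with the largest determinant in modulus, and
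let $\Pi=\{\sum s_iy_i:|s_i|\le1/2\}$. By Cramer's rule, $Y\subset2\Pi$.

For any $x\in\R^j$, the set $x+\Pi$ contains an integer combination $y$ of
$y_1,\ldots,y_j$, and then $y+Y\subset x+3\Pi$. We have
$y\in\theta_0h+\Z^j$ for some $\theta_0$. Translation by $\theta_0$
therefore gives
\[
\mu\{\theta:\theta h\in Y+\Z^j\}\le\mu\{\theta:\theta h\in x+3\Pi+\Z^j\}.
\]
Integrate over $x\in\R^j/\Z^j$. By Fubini's theorem, the integral of the
right side is the measure of the image of $3\Pi$ in $\R^j/\Z^j$. This does
not exceed the volume of $3\Pi$.
\end{proof}

We apply Lemma~\ref{l5} twice, once for the rank and once for the size.

\begin{lemma}\label{l6}
Let $b\in\Z^n$, $b\ne0$, $\varepsilon>0$, and
\[
\sigma=\mu\{\theta\in\T:\nt{\theta b_k}\le\varepsilon\text{ for all }k\}.
\]
There exist $l\in\N$, $h\in\Z^l$ and vectors
$\nu_1,\ldots,\nu_n\in\Z^l$ spanning $\R^l$ such that
$b_k=\langle\nu_k,h\rangle$ for all $k$,
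\begin{equation}\label{e8}
\sigma\le\big(3\varepsilon\sqrt j\,\big)^j,\qquad j=1,\ldots,l,
\end{equation}
and the convex hull $V$ of $\pm\nu_1,\ldots,\pm\nu_n$ satisfies
\begin{equation}\label{e9}
|V\cap\Z^l|\le\big(9\varepsilon\sqrt l\,\big)^l/\sigma.
\end{equation}
\end{lemma}

\begin{proof}
The set $Y=(\R b+\Z^n)\cap[-\varepsilon,\varepsilon]^n$ is compact, since
$b$ is an integer vector, and
$\sigma=\mu\{\theta:\theta b\in Y+\Z^n\}>0$. Let $W$ be the linear span of
$Y$ and let $l=\dim W$. Small multiples of $b$ lie in $Y$, so $b\in W$.

For $j\le l$ there is a projection $\varphi$ onto $j$ of the coordinates
with $\varphi W=\R^j$. Apply Lemma~\ref{l5} to $\varphi b$ and $\varphi Y$.
The entries of the resulting determinant are at most $\varepsilon$ in
modulus, so Hadamard's inequality gives~\eqref{e8}.

If $\theta b=y+z$ with $y\in Y$ and $z\in\Z^n$, then $z\in W$. In
particular, $W$ is spanned by integer vectors. Let $U$ be an $n\times l$
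matrix whose columns form a basis of the lattice $W\cap\Z^n$, and let
$\nu_1,\ldots,\nu_n$ be its rows. They span $\R^l$, and $b=Uh$ for some
$h\in\Z^l$, that is, $b_k=\langle\nu_k,h\rangle$.

The compact set $Y'=\{y\in\R^l:Uy\in Y\}$ spans $\R^l$. As the vector $z$
above belongs to $U\Z^l$, we have $Y'\subset\R h+\Z^l$, and
$\theta b\in Y+\Z^n$ implies $\theta h\in Y'+\Z^l$. Lemma~\ref{l5} thus
yields $y_1,\ldots,y_l\in Y'$ with
$|\det(y_1,\ldots,y_l)|\ge3^{-l}\sigma$.

Choose rows $\nu_{k_1},\ldots,\nu_{k_l}$ for which
$\Delta=|\det(\nu_{k_1},\ldots,\nu_{k_l})|$ is largest. Each
$\langle\nu_k,y_j\rangle$ is a coordinate of $Uy_j\in Y$. Hence, by
Hadamard's inequality again,
\[
3^{-l}\sigma\,\Delta\le
\big|\det\big(\langle\nu_{k_i},y_j\rangle\big)_{i,j=1}^l\big|
\le\big(\varepsilon\sqrt l\,\big)^l.
\]
By Cramer's rule, $V\subset\{\sum s_i\nu_{k_i}:|s_i|\le1\}$. This
parallelepiped contains at most $3^l$ points from each of the $\Delta$
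cosets of $\sum\Z\nu_{k_i}$ in $\Z^l$. So $|V\cap\Z^l|\le3^l\Delta$, and
\eqref{e9} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Take $w$, $b$ and $u$ from Lemma~\ref{l3}, and put $D=r+1$,
$R_0=\sqrt{u/p}$. Among the positive integer multiples of $R_0$, choose
$R$ maximizing $\mu\Theta(R)/R^D$. The maximum exists because this ratio
tends to zero. Then $R$ satisfies the hypothesis of Lemma~\ref{l4}.
Moreover, for $1\le j\le D$,
\begin{equation}\label{e10}
\frac{R^j}{\mu\Theta(R)}\le\frac{R_0^j}{\mu\Theta(R_0)}
\le72M\,\frac{(u/p)^{j/2}}{2^u}\le72M\,(j/p)^{j/2}.
\end{equation}
Here we used, in turn, maximality together with $R\ge R_0$, the bound
\eqref{e7}, and the inequality $u/j\le4^{u/j}$.

Put $\varepsilon=12D^{3/2}R/\sqrt{n'}$. Let $I$ consist of the indices $k$
such that
\[
\max_{\theta\in\Theta(R)}\nt{\theta b_k}\le\varepsilon
\qquad\text{and}\qquad|a_k|<\|a\|/\sqrt{n'}.
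\]
Each condition fails for at most $n'$ indices, the first by Lemma~\ref{l4}.
So $|I|\ge n-2n'$. If $b_k=0$ for all $k\in I$, then by \eqref{e6} we may
take $l=0$ and $K=\{0\}$.

Otherwise apply Lemma~\ref{l6} to $(b_k)_{k\in I}$. We have
$\sigma\ge\mu\Theta(R)$, and \eqref{e10} gives
\[
\big(9\varepsilon\sqrt j\,\big)^j/\sigma
\le72M\Big(\frac{108\,D^{3/2}j}{\sqrt{p\,n'}}\Big)^j\le72M\omega^j,
\qquad1\le j\le D.
\]
For $j=D$ the right side is at most one, by \eqref{e4}. So the inequality
in \eqref{e8} fails for $j=D$, which means that $l\le r$. Taking $j=l$ and
using \eqref{e9}, we get $m:=|V\cap\Z^l|\le72M\omega^l$.

By \eqref{e6}, the vector $g=h/w$ satisfies the strict inequalities
\[
|a_k-\langle\nu_k,g\rangle|<\delta,\qquad
|\langle\nu_k,g\rangle|<2\|a\|/\sqrt{n'},\qquad k\in I.
\]
Perturb $g$ so that they remain true and the coordinates of $g$ become
linearly independent over the rationals. (That a perturbation gives
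properness when $\delta>0$ is noted in \cite{GZ18}, after Theorem~3.) The
CGAP $K=\{\langle\nu,g\rangle:\nu\in V\cap\Z^l\}$ has rank $l$ and size
$m$, and every $a_k$ with $k\in I$ is $\delta$-close to it.

Finally, take $e_i$ and $L_i$ from Lemma~\ref{l1}. The GAP with generators
$\langle e_i,g\rangle$ and dimensions $L_i$ has size at most $15^{l^2}m$,
and its image contains~$K$. It is proper, since
$\nu\mapsto\langle\nu,g\rangle$ is injective on $\Z^l$. As $e_i\in lV$,
\[
|\langle e_i,g\rangle|\le l\max_{k\in I}|\langle\nu_k,g\rangle|
\le2l\|a\|/\sqrt{n'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Take $w$, $b$ and $u$ from Lemma~\ref{l3}, and let $\xi$ be uniformly
distributed on $\Theta=\Theta(\sqrt{u/p}\,)$. By \eqref{e7},
$2^{u-L}\le\mu\Theta\le1$, so $u\le L$. Since
$\sum_k\E\nt{\xi b_k}^2\le u/p$, the set
\[
I=\big\{k:\E\nt{\xi b_k}^2\le1/100\big\}
\]
omits at most $100L/p$ indices.

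Let $J$ be a maximal subset of $I$ admitting no non-trivial relation
$\sum_{k\in J}m_kb_k=0$ with $m_k\in\{-1,0,1\}$. By maximality, every $b_k$
with $k\in I$ is a combination of $(b_j)_{j\in J}$ with coefficients in
$\{-1,0,1\}$. In view of \eqref{e6}, we may take the generators $b_j/w$,
$j\in J$, or the single generator $0$ if $J$ is empty.

It remains to bound $|J|$. The absence of relations shows that the positive
trigonometric polynomial
\[
f(\theta)=\prod_{k\in J}\big(1+\tfrac12\cos2\pi\theta b_k\big)
\]
has constant term $1$. Hence $\E f(\xi)\le1/\mu\Theta\le2^L$. For all
real $y$,
\[
\log\big(1+\tfrac12\cos2\pi y\big)\ge\log\tfrac32-(1-\cos2\pi y)
\ge\tfrac25-20\nt{y}^2.
\]
Since $J\subset I$, Jensen's inequality gives
\[
|J|/5\le\E\log f(\xi)\le\log\E f(\xi)\le L.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} T.~V. Arak and A.~Yu. Zaitsev,
\emph{Uniform limit theorems for sums of independent random variables},
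Proc. Steklov Inst. Math. \textbf{174} (1988).

\bibitem{Ch} M.-C. Chang,
\emph{A polynomial bound in Freiman's theorem},
Duke Math. J. \textbf{113} (2002), 399--419.

\bibitem{Es} C.-G. Ess\'een,
\emph{On the Kolmogorov--Rogozin inequality for the concentration
function}, Z. Wahrsch. Verw. Gebiete \textbf{5} (1966), 210--216.

\bibitem{GK} V. Giri and N. Kravitz,
\emph{The structure of Lonely Runner spectra}, arXiv:2304.01462.

\bibitem{GEZ} F. G\"otze, Yu.~S. Eliseeva and A.~Yu. Zaitsev,
\emph{Arak inequalities for concentration functions and the
Littlewood--Offord problem}, arXiv:1506.09034.

\bibitem{GZ18} F. G\"otze and A.~Yu. Zaitsev,
\emph{New applications of Arak's inequalities to the Littlewood--Offord
problem}, Eur. J. Math. \textbf{4} (2018); arXiv:1611.00831.

\bibitem{GZ22} F. G\"otze and A.~Yu. Zaitsev,
\emph{A new bound in the Littlewood--Offord problem},
Mathematics \textbf{10} (2022), 1740.

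\bibitem{GZ} F. G\"otze and A.~Yu. Zaitsev,
\emph{Improved applications of Arak's inequalities to the
Littlewood--Offord problem}, Zap. Nauchn. Sem. POMI \textbf{535} (2024),
70--91. Theorem numbers refer to the arXiv preprint of 2023.

\bibitem{GR} B. Green and I.~Z. Ruzsa,
\emph{Freiman's theorem in an arbitrary abelian group},
J. London Math. Soc. \textbf{75} (2007), 163--175.

\bibitem{Ha} G. Hal\'asz,
\emph{Estimates for the concentration function of combinatorial number
theory and probability}, Period. Math. Hungar. \textbf{8} (1977), 197--211.

\bibitem{LS} L. Lov\'asz and H.~E. Scarf,
\emph{The generalized basis reduction algorithm},
Math. Oper. Res. \textbf{17} (1992), 751--764.

\bibitem{NV} H. Nguyen and V. Vu,
\emph{Optimal inverse Littlewood--Offord theorems},
Adv. Math. \textbf{226} (2011), 5298--5319.

\bibitem{Ru} I.~Z. Ruzsa,
\emph{Generalized arithmetical progressions and sumsets},
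Acta Math. Hungar. \textbf{65} (1994), 379--388.

\bibitem{Sa1} T. Sanders,
\emph{Approximate groups and doubling metrics}, arXiv:0912.0305.

\bibitem{Sa2} T. Sanders,
\emph{The structure theory of set addition revisited},
Bull. Amer. Math. Soc. \textbf{50} (2013), 93--127.

\bibitem{Tao} T. Tao,
\emph{Inverse theorems for sets and measures of polynomial growth},
arXiv:1507.01276.

\bibitem{TV08} T. Tao and V. Vu,
\emph{John-type theorems for generalized arithmetic progressions and
iterated sumsets}, Adv. Math. \textbf{219} (2008), 428--449.

\bibitem{TV09} T. Tao and V. Vu,
\emph{Inverse Littlewood--Offord theorems and the condition number of
random discrete matrices}, Ann. of Math. \textbf{169} (2009), 595--632.

\end{thebibliography}

\end{document}
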